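# A Complexity Dichotomy for All Finite Linear Fragments of Epistemic Probabilistic Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability in epistemic probabilistic argumentation is tractable for linear constraints on single arguments and NP-complete for linear constraints on arbitrary formulas. We study the fragments generated by finitely many schemes, each a conjunction of non-strict rational linear inequalities between probabilities of formulas. We prove that every such fragment is NP-complete or is decided by one fixed polynomial-time algorithm, which alternates linear programming with Gaussian elimination modulo 2. This extends Schaefer's P/NP-complete dichotomy from propositional to probabilistic satisfiability. The dichotomy persists when all rational linear atomic constraints are added, and in its tractable case the algorithm then also solves entailment for atomic queries. Unless P = NP, it is undecidable which side a given fragment is on.

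## 1 Introduction

In epistemic probabilistic argumentation, beliefs are described by a probability function over sets of accepted arguments. Attacks and supports receive their meaning from postulates that constrain this function [13, 14]. The satisfiability problem asks whether the constraints have a model. The entailment problem asks for the range of an argument's probability over all models. Both are forms of reasoning in probabilistic logic [10, 20].

Potyka [22] showed that both problems are tractable for linear atomic constraints, because probability functions can then be replaced by labellings of the arguments. He also showed that constraints on conjunctions or disjunctions of two literals make satisfiability NP-complete, and he asked how far the tractable fragment can be extended.

An application rarely needs all constraints of some syntactic shape. It fixes a few postulates, such as $P(B\mid A)\le 1/2$ for attacks, and applies them throughout a graph. Complexity then depends on the numbers in the postulates. For instance, suppose every edge demands $P(A)=P(B)=1/2$ and that $A$ and $B$ disagree with a fixed rational probability $\theta$. This is easy for $\theta\le 1/2$ and for $\theta=1$. We will see that it is NP-complete for all values in between.

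We prove a dichotomy for every finite set of postulates given by conjunctions of non-strict rational linear inequalities. Postulates may have any arity and may mix inequalities, equations and classical logical constraints. We do not assume that constants, negation or adjustable thresholds are available. Satisfiability is always NP-complete or decided by the labelling approach supplemented with parity reasoning. So, unless P = NP, no other technique makes any further fragment of this kind tractable.

Section 2 fixes notation and Section 3 presents the algorithm. In Section 4, we define *rigid probabilities*, which separate the two cases. Section 5 shows that a rigid probability causes NP-hardness, and Section 6 shows that the algorithm is correct in its absence. Section 7 states the dichotomy and extends it to linear atomic constraints and entailment. In Section 8, we show that the boundary is undecidable unless P = NP. Hence there can be no checkable list of tractable cases like Schaefer's [23].

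## 2 Background

A *possible world* over a finite set $V$ of arguments is a vector $w\in\{0,1\}^V$, which we also regard as an element of $\mathbb F_2^V$. We write $\mathcal P_V$ for the set of probability functions on these worlds, and $[k]=\{1,\dots,k\}$.

For $P\in\mathcal P_V$ and a map $s:V'\to V$, let $P_s\in\mathcal P_{V'}$ be the distribution of $w\circ s$ when $w\sim P$. This operation covers marginalization, renaming and duplication of arguments. We write $\operatorname{aff}(P)$ for the affine hull over $\mathbb F_2$ of the support of $P$, and $H|_S$ for the projection of $H\subseteq\mathbb F_2^V$ to $S\subseteq V$.

**Definition 2.1 (Scheme, Language).** A *scheme* of arity $k$ is a finite conjunction of expressions $\sum_i c_i\,\pi(F_i)\le c_0$, where the coefficients are rational and the $F_i$ are formulas over $k$ placeholders. Reading $\pi(F)$ as the probability of $F$, we identify the scheme with a rational polytope $R\subseteq\mathcal P_{[k]}$. A *language* is a finite set $\Gamma$ of schemes.

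A *$\Gamma$-constraint* is a pair $c=(R,s)$ with $R\in\Gamma$ and $s:[k]\to V$. Its *scope* $V_c$ is the image of $s$, and $P$ satisfies it iff $P_s\in R$. A *knowledge base* is a finite set of constraints, and a *model* satisfies all of them. A *linear atomic constraint* has the form $\sum_i c_i\,\pi(A_i)\le c_0$ with arguments $A_i$ and rational coefficients. We consider two problems.

- **PArgSAT($\Gamma$):** Does a given knowledge base of $\Gamma$-constraints have a model?
- **PArgSAT$^+$($\Gamma$):** The same question when the input may also contain arbitrary linear atomic constraints.

Both problems are in NP, since a satisfiable input has a model of polynomial support and bit size [8, 10]. If all schemes have the form $\pi(F)=1$, then PArgSAT($\Gamma$) is Schaefer's generalized satisfiability problem. Until Theorem 7.3, we consider only PArgSAT($\Gamma$) and assume that every argument lies in some scope.

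We will represent rational probability functions by matrices. Call $N$ a *denominator* of $P\in\mathcal P_V$ if all values of $P$ are multiples of $1/N$. Then there is a matrix with rows $X_A\in\{0,1\}^N$, $A\in V$, whose uniformly random column has distribution $P$. We call $P$ its *column distribution*. The matrix is unique up to the order of its columns.

If we take the vectors in $\{0,1\}^N$ as arguments, a world is a Boolean function $f$ on $\{0,1\}^N$. Let $D_N$ be the uniform distribution on the $N$ coordinate projections. The matrix above then satisfies $P=(D_N)_s$ for $s(A)=X_A$.

## 3 A Polynomial-time Test

**Definition 3.1 (Local Model).** A *local model* of a knowledge base consists of a labelling $L:V\to[0,1]$ and, for each constraint $c=(R,s)$, a function $\nu_c\in\mathcal P_{V_c}$ such that $(\nu_c)_s\in R$ and $\nu_c(A)=L(A)$ for all $A\in V_c$. It is *parity-consistent* if there is an affine subspace $H\subseteq\mathbb F_2^V$, called a *witness*, with $H|_{V_c}=\operatorname{aff}(\nu_c)$ for all $c$.

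The marginals of a model $P$ form a parity-consistent local model with witness $\operatorname{aff}(P)$. We call the following procedure *the test*.

1. Set $H:=\mathbb F_2^V$.
2. Let $\Lambda(H)$ be the polytope of local models with $\operatorname{supp}\nu_c\subseteq H|_{V_c}$ for all $c$. If it is empty, reject. Otherwise compute a rational point of it at which all supports are maximal.
3. Let $H':=\{w\in H: w|_{V_c}\in\operatorname{aff}(\nu_c)\text{ for all }c\}$. If $H'=\emptyset$, reject. If $H'=H$, accept. Otherwise set $H:=H'$ and return to step 2.

**Lemma 3.2.** *For fixed $\Gamma$, the test runs in polynomial time. It accepts iff a parity-consistent local model exists. In that case, the final polytope $\Lambda(H)$ contains all parity-consistent local models, and each of its points with maximal supports is parity-consistent.*

*Proof.* In step 2, maximize each entry of each $\nu_c$ by linear programming and average the solutions. Projections and intersections of affine spaces are computed by Gaussian elimination. The dimension of $H$ drops at every repetition, so there are at most $|V|+1$ rounds.

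Suppose a parity-consistent local model has a witness $H_0\subseteq H$. Then it lies in $\Lambda(H)$, so its supports are contained in the maximal ones, and $H_0\subseteq H'$. By induction, it is never discarded and the test accepts. Conversely, on acceptance every point with maximal supports satisfies $H|_{V_c}\subseteq\operatorname{aff}(\nu_c)\subseteq H|_{V_c}$. ∎

So the test can err only by accepting an unsatisfiable knowledge base.

## 4 Transformations and Rigid Probabilities

To understand when the test errs, we study uniform ways of turning models into other models.

**Definition 4.1 (Transformation).** A *transformation* $e$ is a family of maps $\mathcal P_V\to\mathcal P_V$, one for each finite $V$, such that $e(P_s)=e(P)_s$ for all $P$ and $s$. We let $\mathcal E$ be the set of transformations with $e(R)\subseteq R$ for all $R\in\Gamma$.

Transformations need not be linear or continuous. The set $\mathcal E$ contains the identity and is closed under composition and convex combinations. It is a closed subset of the compact space $\prod_k\prod_{P\in\mathcal P_{[k]}}\mathcal P_{[k]}$. For fixed $g$, the map $e\mapsto e\circ g$ is continuous in this topology.

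A transformation changes the probability $p$ of an argument to a value $\lambda_e(p)$ that depends only on $p$. For $p\in(0,1)$ and $\rho\in[0,1]$, let $\beta_{p,\rho}\in\mathcal P_{[2]}$ have both marginals $p$ and correlation coefficient $\rho$.

**Definition 4.2 (Rigid Probability).** A number $p\in(0,1)$ is *rigid* for $\Gamma$ if $g(\beta_{p,\rho})=\beta_{p,\rho}$ for all $g\in\mathcal E$ and all $\rho\in[0,1]$.

We analyze correlations with the following *grid distribution* $\gamma$. Its parameters are $p\in(0,1)$, integers $n,r\ge2$ and a distribution $\alpha$ on $[n]$. Its arguments are the words $z\in\mathbb Z_r^n$. Draw $i\sim\alpha$ and independent bits $(b_a)_{a\in\mathbb Z_r}$ of mean $p$, and give $z$ the value $b_{z_i}$. Two words that differ exactly on $T\subseteq[n]$ have joint distribution $\beta_{p,1-\alpha(T)}$.

For $F:\mathbb Z_r^n\to\mathbb R$, let $W_S(F)$ be the sum of the squared Fourier magnitudes $|\hat F(\xi)|^2$ over all $\xi$ with support $S$. Put $\eta=-1/(r-1)$, which is the average of a nontrivial character of $\mathbb Z_r$ over the nonzero elements. If $(z,z')$ is uniform among the pairs that differ exactly on $T$, then
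$$\mathbb E\,F(z)F(z')=\sum_{S\subseteq[n]}W_S(F)\,\eta^{|S\cap T|}.\tag{1}$$

The next lemma is an analogue of Schoenberg's theorem on positive definite functions on spheres [24].

**Lemma 4.3.** *Let $e$ be a transformation and let $p$ and $q=\lambda_e(p)$ lie in $(0,1)$. Then $e(\beta_{p,\rho})=\beta_{q,\varphi(\rho)}$ for a function $\varphi=\varphi_{e,p}$ with $\varphi(1)=1$ and*
$$\varphi(\rho)=\sum_{d\ge0}a_d\rho^d\quad(0\le\rho<1),\qquad a_d\ge0,\quad\sum_d a_d\le1.$$

*Proof.* Let $\varphi(\rho)$ be the correlation in $e(\beta_{p,\rho})$. Draw $F\sim e(\gamma)$, apply (1) to $(F-q)/\sqrt{q(1-q)}$ and take expectations. The expected weights are nonnegative and sum to 1. Let $r\to\infty$ along a subsequence on which they converge to numbers $a_S$. Replacing $T$ by its complement, we obtain
$$\varphi(\alpha(T))=\sum_{S\subseteq T}a_S\qquad(T\subseteq[n]).$$
Taking $n=3$ and arbitrary $\alpha$ shows that $\varphi$ is nonnegative and nondecreasing, with $\varphi(1)=1$. For uniform $\alpha$, averaging over all $T$ of size $j$ gives
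$$\varphi(j/n)=\sum_{d=0}^n a_{n,d}\binom jd\Big/\binom nd,\qquad a_{n,d}\ge0,\quad\sum_d a_{n,d}=1.$$
Let $n$ run through a subsequence of the factorials along which every $a_{n,d}$ converges to some $a_d$. For rational $\rho<1$, the quotient $\binom{\rho n}{d}/\binom nd$ is at most $\rho^d$ and tends to $\rho^d$. Dominated convergence gives the series at rational points, and monotonicity extends it to $[0,1)$. ∎

Call $e$ *flat* if $\varphi_{e,p}$ is constant on $[0,1)$ for every $p\in(0,1)$ with $\lambda_e(p)=p$.

**Proposition 4.4.** *If $\Gamma$ has no rigid probability, then $\mathcal E$ contains a flat $e$ with $e\circ e=e$.*

*Proof.* By compactness and Zorn's lemma, there is a minimal nonempty closed set $\mathcal I\subseteq\mathcal E$ with $\mathcal E\circ\mathcal I\subseteq\mathcal I$. The Ellis–Numakura lemma [7] states that a nonempty compact Hausdorff semigroup with continuous right multiplications contains an idempotent. Let $e\in\mathcal I$ be idempotent. For every $g\in\mathcal E$, minimality gives $\mathcal E\circ g\circ e=\mathcal I$. Hence $h\circ g\circ e=e$ for some $h\in\mathcal E$.

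Suppose flatness fails at $p$, and let $\varphi=\varphi_{e,p}$. The image of $\varphi$ contains an open interval. Since $\varphi\circ\varphi=\varphi$, the function $\varphi$ is the identity on that interval, and by Lemma 4.3 it is the identity on $[0,1]$.

For $g$ and $h$ as above, it follows that $h(g(\beta_{p,\rho}))=\beta_{p,\rho}$ for all $\rho$. So $q=\lambda_g(p)$ lies in $(0,1)$, for otherwise $g(\beta_{p,\rho})$ would not depend on $\rho$. Moreover, $\varphi_{h,q}\circ\varphi_{g,p}=\mathrm{id}$. The series of $\varphi_{h,q}$ is therefore nonzero, so $\varphi_{h,q}>0$ on $(0,1]$. This forces $\varphi_{g,p}(0)=\varphi_{h,q}(0)=0$. By Lemma 4.3, both functions are then at most the identity, so $\varphi_{g,p}=\mathrm{id}$.

This holds for every member of $\mathcal E$, including $(g+\mathrm{id})/2$. That transformation maps $\beta_{p,0}$ to a pair with covariance $(p-q)^2/4$, so $q=p$. Thus $p$ is rigid, a contradiction. ∎

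## 5 Languages with a Rigid Probability

In this section, $\Gamma$ has a rigid probability $p$, which may be irrational. We turn this infinitary property into an exact finite gadget.

Let $\mathcal K_N$ be the knowledge base on the arguments $\{0,1\}^N$ that applies $R\in\Gamma$ to $(X_1,\dots,X_k)$ whenever the column distribution of these rows lies in $R$. Then $D_N$ is a model. Call a model *symmetric* if it is invariant under permuting the $N$ coordinates. Averaging any model over these permutations gives a symmetric model.

Let $\mu$ be a symmetric model of $\mathcal K_N$ and let $P$ have denominator $N$. Represent $P$ by a matrix $(X_A)$, and let $\mu*P$ be the distribution of $(f(X_A))_A$ for $f\sim\mu$. By symmetry, the choice of matrix does not matter. We have
$$(\mu*P)_s=\mu*(P_s),\qquad\qquad P\in R\in\Gamma\ \Longrightarrow\ \mu*P\in R.\tag{2}$$

For $P\in\mathcal P_{[2]}$, let $\operatorname{dis}(P)$ be the probability that the two arguments disagree. Let $O$ be the relatively open set of pairs $(P_1,P_2)\in\mathcal P_{[2]}^2$ with
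$$0<\operatorname{dis}(P_1)<\operatorname{dis}(P_2)<2q(1-q),$$
where $q$ is the first marginal of $P_1$.

**Lemma 5.1.** *There are $C_1,C_2\in\mathcal P_{[2]}$, with all four marginals equal and with a common denominator $M$, such that $(\mu*C_1,\mu*C_2)\in O$ for every symmetric model $\mu$ of $\mathcal K_M$.*

*Proof.* Suppose not. Put $B_1=\beta_{p,2/3}$ and $B_2=\beta_{p,1/3}$, so that $(B_1,B_2)\in O$. We construct $g\in\mathcal E$ with $(g(B_1),g(B_2))\notin O$, contradicting rigidity. This condition and those defining $\mathcal E$ are closed. By compactness, it suffices to satisfy any finitely many of them. These mention a finite set $\mathcal F$ of probability functions, in which we include $B_1$ and $B_2$.

Choose a basis containing 1 for the $\mathbb Q$-span of the values of these functions. Replacing the other basis elements by nearby rationals defines a $\mathbb Q$-linear map $\tau$ into $\mathbb Q$ with $\tau(1)=1$. It preserves all rational linear equations and, if the approximation is close enough, any given finite set of strict rational linear inequalities. So we can ensure that, for $P\in\mathcal F$, the entrywise image $\tau P$ is a probability function lying in every $R\in\Gamma$ that contains $P$. Also $\tau(P_s)=(\tau P)_s$.

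Let $M$ be a common denominator of the $\tau P$. By assumption, some symmetric model $\mu$ of $\mathcal K_M$ has $(\mu*\tau B_1,\mu*\tau B_2)\notin O$. By (2), setting $g(P)=\mu*\tau P$ on $\mathcal F$ satisfies the chosen conditions. ∎

An extremal choice now converts these inequalities into a condition on individual worlds.

**Lemma 5.2.** *There are a rational $q\in(0,1)$, integers $n,r,N$ with $6\mid n$, and an $N$-column matrix $(X_z)_{z\in\mathbb Z_r^n}$ whose column distribution is the grid distribution with mean $q$ and uniform $\alpha$, such that every model $P$ of $\mathcal K_N$ has the following properties.*

1. *For every $f\in\operatorname{supp}P$, the function $z\mapsto f(X_z)$ depends on at most one coordinate.*
2. *Some pair of arguments with column distribution $\beta_{q,0}$ disagrees with positive probability under $P$.*

*Proof.* The symmetric models of $\mathcal K_M$ form a nonempty rational polytope. On it, $\operatorname{dis}(\mu*C_1)/\operatorname{dis}(\mu*C_2)$ is a quotient of positive linear functions. It is therefore maximal at a rational vertex $\mu_0$. By Lemma 5.1, we can write
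$$\beta_i:=\mu_0*C_i=\beta_{q,1-t_i/n}\qquad(i=1,2)$$
with rational $q\in(0,1)$ and integers $0<t_1<t_2<n$, where $6\mid n$.

For a $d$-set $S$ and a uniformly random $t$-set $T\subseteq[n]$, put $\psi_d(t)=1-\mathbb E\,\eta^{|S\cap T|}$. Then $\psi_0=0$ and $\psi_1(t)=(1-\eta)t/n$. As $r\to\infty$, $\psi_d(t)$ tends to $1-\binom{n-t}d/\binom nd$. This limit vanishes at $t=0$, and its increment from $t$ to $t+1$ is $\binom{n-t-1}{d-1}/\binom nd$. The increments are nonincreasing, and for $d\ge2$ the first exceeds the second. So we can fix $r$ such that
$$\psi_d(t_1)/t_1>\psi_d(t_2)/t_2\qquad(2\le d\le n).\tag{3}$$

Let $\gamma$ be the resulting grid distribution. Let $N$ be a common denominator of $\gamma$ and $\mu_0$, and let $(X_z)$ represent $\gamma$. Given a model $P$ of $\mathcal K_N$, let $\mu$ be its symmetrization. By (2), $\mu*\mu_0$ is a symmetric model of $\mathcal K_M$ and $(\mu*\mu_0)*C_i=\mu*\beta_i$. Lemma 5.1 and the maximality of $\mu_0$ give
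$$0<\operatorname{dis}(\mu*\beta_1)/t_1\le\operatorname{dis}(\mu*\beta_2)/t_2.\tag{4}$$
On the other hand, for $f\sim\mu$ and $F(z)=f(X_z)$, equation (1) gives
$$\operatorname{dis}(\mu*\beta_i)=2\sum_S\mathbb E[W_S(F)]\,\psi_{|S|}(t_i).$$
By (3) and (4), almost surely $W_S(F)=0$ whenever $|S|\ge2$. So $F$ is a sum of functions of single coordinates. It takes at most two values, so at most one summand is nonconstant. Since $\operatorname{supp}P\subseteq\operatorname{supp}\mu$, this proves item 1.

By (4), $F$ is nonconstant with positive probability. It then distinguishes two constant words, whose rows have column distribution $\beta_{q,0}$. Under $P$, some coordinate permutation of this pair of rows disagrees with positive probability. This proves item 2. ∎

**Proposition 5.3.** *If $\Gamma$ has a rigid probability, then PArgSAT($\Gamma$) is NP-hard under polynomial-time many-one reductions.*

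*Proof.* We reduce from 3-colourability of a graph $G$ without isolated vertices. Choose $\kappa_1,\kappa_2:[n]\to[3]$ such that $(\kappa_1(i),\kappa_2(i))$ runs equally often through the six pairs of distinct colours. Regard $\{0,1\}^n$ as a subset of $\mathbb Z_r^n$.

We first build a knowledge base $\mathcal C_G$. It has arguments $A_{v,y}$ for vertices $v$ and $y\in\{0,1\}^3$. All $A_{v,000}$ are one argument $A_0$, and all $A_{v,111}$ are one argument $A_1$. For each edge $(u,v)$, oriented arbitrarily, add a copy of $\mathcal K_N$ in which $X_{y\circ\kappa_1}$ is renamed $A_{u,y}$ and $X_{y\circ\kappa_2}$ is renamed $A_{v,y}$. The renaming is consistent, because the rows $X_z$ are distinct and $y\circ\kappa_1=y'\circ\kappa_2$ holds only for constant $y=y'$.

The output consists of one central copy of $\mathcal K_N$ and, for each pair $(X,X')$ of its arguments with column distribution $\beta_{q,0}$, a fresh copy of $\mathcal C_G$ with $A_0=X$ and $A_1=X'$. The number of copies does not depend on $G$.

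Suppose $G$ is 3-colourable. Let $\chi$ be a proper colouring composed with a uniformly random permutation of the colours. Draw independent bits $b_0,b_1$ of mean $q$, and give $A_{v,y}$ the value $b_{y_{\chi(v)}}$. In each edge copy, the renamed arguments then have the same joint distribution as under $D_N$. Sample the remaining arguments of each copy from $D_N$ conditioned on the renamed ones. This gives a model of $\mathcal C_G$ with $(A_0,A_1)\sim\beta_{q,0}$. Now sample the central copy from $D_N$ and extend to each copy of $\mathcal C_G$ by conditioning in the same way. The result is a model of the output.

Conversely, take a model of the output. By item 2 for the central copy, some world $w$ in its support has $w(A_0)\ne w(A_1)$ in some copy of $\mathcal C_G$. By item 1, every edge copy in it induces a function $z\mapsto z_i+w(A_0)$ on $\{0,1\}^n$ for some $i$, with addition modulo 2. So every vertex $v$ has a unique colour $\chi(v)$ with $w(A_{v,y})=y_{\chi(v)}+w(A_0)$ for all $y$. The ends of an edge receive the distinct colours $\kappa_1(i)$ and $\kappa_2(i)$. ∎

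## 6 Languages without a Rigid Probability

We now apply the transformation of Proposition 4.4 to a local model found by the test. We first show that parity-consistency survives. Then we show that the transformed local functions are the marginals of a single probability function.

Both steps use the following partition. Given a parity-consistent local model with witness $H$, *link* $A$ and $B$ if they share a scope and $w_A+w_B$ is constant on $H$. Call the connected components *classes*, and let $A^*$ be a fixed representative of the class of $A$. Then $w_A=w_{A^*}+\delta_A$ on $H$ for a constant $\delta_A\in\mathbb F_2$. Linked arguments are almost surely equal or almost surely complementary under some $\nu_c$. Hence $L(A)=L(A^*)$ if $\delta_A=0$, and $L(A)=1-L(A^*)$ otherwise.

### 6.1 Preserving Parity-consistency

In this subsection, function values are added in $\mathbb F_2$. A *slice* is the set of all $X\in\{0,1\}^N$ with a given number $\ell$ of ones. Let $g$ be a function on a slice. Take a point $X$ of the slice and $k$ disjoint pairs of positions, each holding a zero and a one of $X$. The sum of $g$ over the $2^k$ points obtained by swapping any subset of these pairs is a *$k$-fold difference* of $g$.

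The next lemma is a dual form of a result on null designs [11]. We include a proof.

**Lemma 6.1.** *If all $k$-fold differences of $g$ vanish, then $g$ is the restriction of a polynomial over $\mathbb F_2$ of degree less than $k$.*

*Proof.* We use induction on $N$. For $k=0$, we have $g=0$. Let $k\ge1$. The case $\ell=0$ is trivial. If $N-\ell<k$, the claim holds because the indicator of a point $X$ on the slice is $\prod_{j:X_j=0}(1+x_j)$.

Otherwise, induction gives a polynomial $g_0$ of degree less than $k$ that agrees with $g$ where $x_N=0$. Every monomial of $g_0$ avoids one of any $k$ disjoint pairs, so all $k$-fold differences of $g+g_0$ vanish. Let $g_1$ be the restriction of $g+g_0$ to $x_N=1$.

Any $(k-1)$-fold difference of $g_1$ leaves some zero position $j$ unused, since $N-\ell\ge k$. Adding the pair $\{j,N\}$ shows that it equals a $k$-fold difference of $g+g_0$, and so it vanishes. By induction, $g_1$ is given by a polynomial of degree less than $k-1$. Finally, $g=g_0+x_Ng_1$. ∎

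**Lemma 6.2.** *Let $Q$ be a power of two and $S$ a finite set. Let $\Phi:S^N\to\mathbb F_2$ be a sum of functions that each depend on fewer than $Q$ positions. Let $(n_x)_{x\in S}$ be positive multiples of $Q$ with sum $N$. If $\Phi$ vanishes on all words with letter counts $(n_x)$, then it vanishes on all words whose letter counts are multiples of $Q$.*

*Proof.* Take a word $X$ with such counts $(n'_x)$ and use induction on $\sum_x|n_x-n'_x|$. If this sum is positive, choose $x,y$ with $n'_x>n_x$ and $n'_y<n_y$. Then $n'_x\ge2Q$. Fix $2Q-1$ positions holding $x$, and sum $\Phi$ over all ways of changing $Q$ of them to $y$. By induction, the sum is zero.

As a function of the indicator vector of the changed positions, $\Phi$ is a multilinear polynomial of degree less than $Q$ with constant term $\Phi(X)$. A monomial of degree $j<Q$ contributes $\binom{2Q-1-j}{Q-1}$ to the sum. By Lucas' theorem, this number is odd exactly when $j=0$. So the sum equals $\Phi(X)$. ∎

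**Proposition 6.3.** *If $(L,(\nu_c))$ is a rational parity-consistent local model and $e\in\mathcal E$, then $(\lambda_e\circ L,(e(\nu_c)))$ is a parity-consistent local model.*

*Proof.* It is a local model by the definition of $\mathcal E$. Let $H$ be the given witness, and put $H'_c=\operatorname{aff}(e(\nu_c))$. We show that $H'=\{w: w|_{V_c}\in H'_c\text{ for all }c\}$ is a witness.

*Setup.* Let $k$ bound the scope sizes and let $Q>k$ be a power of two. Let $m$ be a common denominator of the $\nu_c$, and put $N=Qm$. Call an $N$-column matrix *exact for $c$* if its column distribution is $\nu_c$. For each such matrix, Definition 4.1 gives
$$\operatorname{supp}e(\nu_c)=\{(f(X_A))_{A\in V_c}: f\in\operatorname{supp}e(D_N)\}.\tag{5}$$

For each slice, choose a linear operator $\operatorname{ext}$ that extends functions from the slice to $\{0,1\}^N$ and maps restrictions of polynomials of degree less than $k$ to such polynomials. It exists because we can extend a basis of the subspace of these restrictions to a full basis and lift each basis element.

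Fix $f\in\operatorname{supp}e(D_N)$. Define $g_A(X)=f(X+\delta_A\mathbf 1)$ on the slice with $N\cdot L(A^*)$ ones, and put $f_A(X)=(\operatorname{ext}g_A)(X+\delta_A\mathbf 1)$ for all $X\in\{0,1\}^N$. Then $f_A=f$ on rows with $N\cdot L(A)$ ones.

*Claim.* Let $S=\operatorname{supp}\nu_c$. If a matrix has $N$ columns from $S$, each occurring a multiple of $Q$ times, then $(f_A(X_A))_{A\in V_c}\in H'_c$.

To prove this, let $\sum_{A\in E}w_A=b$ be an equation valid on $H'_c$. For a column $x\in S$, the bit $x_K:=x_A+\delta_A$ depends only on the class $K$ of $A\in V_c$. Write $X_K$ for the corresponding row, and put $g_K=\sum_{A\in E\cap K}g_A$. By (5), every exact matrix satisfies
$$\sum_K g_K(X_K)=b,\tag{6}$$
where $K$ ranges over the at most $k$ classes that meet $V_c$.

Consider a $k$-fold difference of $g_K$ at a point $X$. Since $X$ contains both bits, $x_K$ is nonconstant on $S$. For every other class $K'$, the sum $x_K+x_{K'}$ is also nonconstant on $S$. So $x_K$ is not a function of $x_{K'}$, and two columns of $S$ agree in $K'$ and differ in $K$. Reserve one of the $k$ pairs for each $K'$, and place these two columns there in the order prescribed by $X$.

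An exact matrix contains each column of $S$ at least $Q>k$ times. So we can complete this placement to an exact matrix with $X_K=X$. Now sum (6) over all $2^k$ ways of swapping the pairs of columns. The right side cancels. So does the term of each $K'\ne K$, because one of the swaps fixes $X_{K'}$. Hence the chosen difference of $g_K$ is zero.

By Lemma 6.1, each $\operatorname{ext}g_K$ has degree less than $k$. Lemma 6.2 therefore applies to
$$\Phi=b+\sum_K(\operatorname{ext}g_K)(X_K)=b+\sum_{A\in E}f_A(X_A),$$
which proves the claim.

*Passing to affine hulls.* For $Z\in\{0,1\}^m$, let $f'_A(Z)$ be $f_A$ applied to $Q$ concatenated copies of $Z$. By the claim, $(f'_A(Z_A))_{A\in V_c}\in H'_c$ whenever the $m$ columns lie in $\operatorname{supp}\nu_c$. Every Boolean function of one bit is affine, so this vector is an affine function of each column separately. Treating one column at a time, we see that it lies in $H'_c$ whenever the columns lie in $\operatorname{aff}(\nu_c)=H|_{V_c}$. Thus $(f'_A(Z_A))_{A\in V}\in H'$ for every matrix with $m$ columns from $H$.

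Finally, let $y\in\operatorname{supp}e(\nu_c)$. Take an $m$-column matrix representing $\nu_c$. By (5), some $f$ maps its $Q$-fold repetition to $y$. Extend each of the $m$ columns to an element of $H$ and apply the construction to this $f$. The result is an element of $H'$ that extends $y$. Hence $H'|_{V_c}=H'_c$. ∎

### 6.2 Constructing a Model

**Proposition 6.4.** *Let $e$ be flat, and let $(L,(\sigma_c))$ be a parity-consistent local model with $e(\sigma_c)=\sigma_c$ for all $c$. Then some $P\in\mathcal P_V$ has all the $\sigma_c$ as marginals.*

*Proof.* Let $H$ be a witness and $J=L(V)$. Every $p\in J$ is fixed by $\lambda_e$. By Kolmogorov's extension theorem, $e$ also acts on distributions of countably many bits.

*Step 1: a common hidden variable.* Adjoin to $\sigma_c$ reference bits $x_{p,i}$ of mean $p$, for $p\in J$ and $i\in\mathbb N$, independent of each other and of the arguments. Apply $e$. We obtain bits $(Y_A)_{A\in V_c}\sim\sigma_c$ and bits $Y_{p,i}$. Each sequence $(Y_{p,i})_i$ is exchangeable, so its averages converge almost surely and in $L^2$ to some $U_p$. The distribution of $U=(U_p)_{p\in J}$ does not depend on $c$.

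We claim that if $A\in V_c$ is not a function of $S\subseteq V_c$ on $\operatorname{supp}\sigma_c$, then
$$\mathbb E[Y_A\mid Y_S,U]=U_{L(A)}.\tag{7}$$
Put $p=L(A)\in(0,1)$. Before applying $e$, also adjoin infinitely many copies of $A$, sampled independently from its conditional distribution given $S$. Two copies have covariance $\operatorname{Var}\mathbb E[w_A\mid w_S]$, so their correlation lies in $[0,1)$. Let $Y^{(i)}$ be their outputs.

By flatness, any two distinct members of the family $(Y^{(i)},Y_{p,i})_i$ have the same product moment $\omega$. Hence
$$\mathbb E\Big(\frac1m\sum_{i\le m}\big(Y^{(i)}-Y_{p,i}\big)\Big)^2=\frac{2(p-\omega)}m\longrightarrow0.$$
So the averages of the $Y^{(i)}$ also tend to $U_p$ in $L^2$. Every triple $(Y^{(i)},Y_S,U)$ is distributed as $(Y_A,Y_S,U)$, and (7) follows.

In particular, $\mathbb E[Y_A\mid U]=U_{L(A)}$. This also holds trivially when $L(A)\in\{0,1\}$.

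Let $\sigma_c^u$ be the distribution of $(Y_A)_{A\in V_c}$ given $U=u$, and write $u_A=u_{L(A)}$. For almost every $u$ and all $c$, the support of $\sigma^u_c$ lies in that of $\sigma_c$, its marginals are the $u_A$, and it satisfies the independencies expressed by (7). Fix such a $u$. Call $A$ *undecided* if $0<u_A<1$. Call an undecided argument *fair* if $u_A=1/2$, and *biased* otherwise. Call a set $I\subseteq V_c$ *free* if $H|_I=\mathbb F_2^I$.

*Step 2: every free set of undecided arguments is independent under $\sigma_c^u$.* Let $I$ be a minimal counterexample. For each $A\in I$, the set $I\setminus\{A\}$ is independent and undecided. So it takes all values under $\sigma_c^u$, and hence under $\sigma_c$. Moreover, $A$ is a function of $I\setminus\{A\}$ on $\operatorname{supp}\sigma_c$, since otherwise (7) would make $I$ independent.

The projection of $\operatorname{supp}\sigma_c$ to $I$ therefore contains exactly one end of every edge of the cube $\{0,1\}^I$. So it is a parity class. Its affine hull is $H|_I$, which contradicts freeness.

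*Step 3: gluing.* Linked arguments remain equal or complementary under $\sigma_c^u$. So $u_A=u_{A^*}$ if $\delta_A=0$, and $u_A=1-u_{A^*}$ otherwise. Define $P^u\in\mathcal P_V$ by the following independent choices.

- If $u_A\in\{0,1\}$, set $w_A=u_A$.
- Draw $Z$ uniformly from $H$, and set $w_A=Z_A$ for all fair $A$.
- For each class of biased arguments, draw one bit $b$ of mean $u_{A^*}$, and set $w_A=b+\delta_A$ throughout the class.

We show that $P^u$ has marginal $\sigma_c^u$ on $V_c$. Let $I$ be a maximal free set of undecided arguments of $V_c$. Its members lie in distinct classes, and $Z|_I$ is uniform. So under $P^u$ they are independent with means $u_A$. By Step 2, the same holds under $\sigma_c^u$.

Every other undecided $A\in V_c$ satisfies an equation $w_A=b_A+\sum_{B\in I_A}w_B$ on $H$, with $I_A\subseteq I$. This equation holds under $\sigma_c^u$, so $I_A\ne\emptyset$. It remains to check that it holds under $P^u$.

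If $|I_A|=1$, the two arguments are linked, and the equation holds by construction. If $|I_A|\ge2$, every proper subset of $I_A\cup\{A\}$ is free, and hence independent under $\sigma_c^u$. Therefore each of the numbers $|1-2u_B|$, $B\in I_A\cup\{A\}$, is the product of the others. Their maximum $\varepsilon<1$ satisfies $\varepsilon\le\varepsilon^2$, so $\varepsilon=0$. All these arguments are fair, and the equation holds because $Z\in H$.

The function $P^u$ depends measurably on $u$. Averaging over the distribution of $U$ gives the required $P$. ∎

## 7 The Dichotomy

**Theorem 7.1.** *Let $\Gamma$ be a finite set of schemes as in Definition 2.1. If $\Gamma$ has a rigid probability, then PArgSAT($\Gamma$) is NP-complete. Otherwise, the test decides PArgSAT($\Gamma$) in polynomial time.*

*Proof.* The first case follows from Proposition 5.3. In the second, suppose the test accepts. Lemma 3.2 gives a rational parity-consistent local model. Apply the flat idempotent $e$ of Proposition 4.4. The result is parity-consistent by Proposition 6.3, and it is fixed by $e$. Proposition 6.4 gives a model. ∎

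The theorem reduces hardness proofs to finding one example.

**Corollary 7.2.** *If some unsatisfiable knowledge base of $\Gamma$-constraints has a parity-consistent local model, then PArgSAT($\Gamma$) is NP-complete.*

We now return to extensions of the linear atomic fragment. For an input of PArgSAT$^+$($\Gamma$), we impose the linear atomic constraints directly on the labelling $L$ in Definition 3.1. Lemma 3.2 holds unchanged.

**Theorem 7.3.** *For every language $\Gamma$, either PArgSAT$^+$($\Gamma$) is NP-complete or the following holds. The test decides PArgSAT$^+$($\Gamma$), and the labellings of the models of a satisfiable input are exactly the labellings that occur in the final polytope $\Lambda(H)$. In this case, tight bounds on any rational linear combination of argument probabilities can be computed in polynomial time.*

*Proof.* Suppose that adding finitely many schemes $\pi(A)=q$ with rational $q$ to $\Gamma$ creates a rigid probability. Then PArgSAT$^+$($\Gamma$) is NP-complete by Theorem 7.1. So assume that this never happens, and let the test accept.

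Take a rational point $(L,(\nu_c))$ of the final polytope with maximal supports. Replace the linear atomic constraints by the constraints $\pi(A)=L(A)$ for all $A$ in the scope of a $\Gamma$-constraint. The point extends to a parity-consistent local model of this new knowledge base, with the same witness restricted to these arguments. By Theorem 7.1, the new knowledge base has a model. Sampling the remaining arguments independently gives a model of the input with labelling $L$.

Such points are dense in $\Lambda(H)$, and the set of labellings of models is closed. So every labelling in $\Lambda(H)$ comes from a model. The converse is part of Lemma 3.2. The bounds are obtained by linear programming over $\Lambda(H)$. ∎

**Example 7.4.** Potyka [22] discusses $P(B\mid A)\le1/2$ as a natural requirement for attacks. Consider $\pi(A\wedge B)\le\theta\,\pi(A)$ for any rational $\theta\in[0,1)$. Add the scheme $\pi(A)=p$ for one rational $p$ with $\theta<p<1/(2-\theta)$, and apply both schemes throughout a complete graph on $n$ arguments.

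Giving the worlds $11,10,01,00$ of each edge the probabilities $\theta p$, $(1-\theta)p$, $(1-\theta)p$, $1-(2-\theta)p$ yields a local model with witness $\mathbb F_2^V$. In a model, however, the number of accepted arguments would have variance at most $n-n(n-1)p(p-\theta)$, which is negative for large $n$. By Corollary 7.2, this language is NP-complete. The same variance argument applies to the disagreement scheme of Section 1 for $1/2<\theta<1$.

**Example 7.5.** Define $e(P)$ as follows. Distribute the arguments of probability exactly $1/2$ uniformly on the affine hull of their joint support. Independently draw $t$ uniformly from $[0,1]$, and accept each other argument $A$ iff $t<P(A)$. This transformation preserves labellings and moves every $\beta_{p,1/2}$.

It also preserves parity equations and independence statements among arguments required to have probability $1/2$. Moreover, it preserves conditional supports $\pi(A\wedge B)\ge\theta\,\pi(A)$ between arguments required to have probability at least $2/3$. Hence every finite mixture of these schemes falls in the tractable case of Theorem 7.3.

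## 8 Undecidability of the Boundary

Schaefer's tractable cases can be recognized by inspecting the relations. In our setting, rational coefficients allow a finite language to describe an unbounded computation.

**Theorem 8.1.** *From a deterministic two-counter machine, one can compute a language $\Gamma$ of arity at most 6 with the following property. If the machine halts when started with zero counters, then PArgSAT($\Gamma$) and PArgSAT$^+$($\Gamma$) are NP-complete. Otherwise, the test decides both. Hence, unless P = NP, it is undecidable for each of the two problems whether a given language makes it polynomial-time solvable.*

*Proof.* The last statement follows from the others, because this halting problem is undecidable [18].

Let the states be $1,\dots,m$, with initial state 1 and halting state $m\ge2$. For a triple $\mathbf A=(A_1,A_2,A_3)$, abbreviate
$$t_i(\mathbf A)=20\,\pi(A_i)-2i,\qquad \pi(\mathbf A)=\pi(A_1\wedge A_2\wedge A_3).$$
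Every scheme requires $0\le t_i\le1$ for each of its triples. So the three probabilities lie in three disjoint windows. We encode the configuration with state $s$ and counters $a,b$ by $(t_1,t_2,t_3)=(s/m,2^{-a},2^{-b})$. The schemes are as follows.

- *Start*$(\mathbf A)$: the triple encodes the initial configuration, and $\pi(\mathbf A)\ge1/20$.
- *Halt*$(\mathbf A)$: $t_1(\mathbf A)=1$ and $\pi(\mathbf A)=0$.
- *Step*$(\mathbf A,\mathbf B)$, one for each transition from a state $s$ to a state $s'$: $t_1(\mathbf A)=s/m$, $t_1(\mathbf B)=s'/m$ and $\pi(\mathbf B)\ge\pi(\mathbf A)/2$. The coordinate of the affected counter is halved for an increment, doubled for a decrement, and equal to 1 in both triples for a successful zero test. The other coordinate is unchanged.

The window condition prevents decrementing a zero counter.

Suppose the machine halts after $n$ steps. Take $n+1$ disjoint triples. Impose Start on the first, the Step schemes of the run on consecutive ones, and Halt on the last. This knowledge base is unsatisfiable, since the last conjunction would need probability at least $2^{-n}/20$.

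For a triple with probabilities $\ell_1,\ell_2,\ell_3$ and for $\theta\in\{0,1/20\}$, put mass $\theta$ on $111$, mass $\ell_i-\theta>0$ on the $i$-th unit vector, and the positive remainder on $000$. Use $\theta=1/20$ for Start, $\theta=0$ for Halt, and a product of two functions with $\theta=0$ for each Step. This is a local model with witness $\mathbb F_2^V$. By Corollary 7.2, both problems are NP-complete.

Now suppose the machine runs forever. Let $\ell^j$ be the triple of probabilities that encodes its configuration at time $j\ge0$. In the unit interval, choose pairwise disjoint events $T_j$ of probability $2^{-j}/20$ and $G_i$ of probability $(2i+1)/20$, $i=1,2,3$. Their total probability is $17/20$.

For $\ell$ in the $i$-th window, let $E_\ell$ consist of all $T_j$ with $\ell^j_i=\ell$, together with a part of $G_i$ that brings its probability up to $\ell$. This is possible because the $T_j$ have total probability $1/10\le\ell$. For $\ell$ outside the windows, let $E_\ell$ be any event of probability $\ell$.

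Given any local model with labelling $L$, accept each argument $A$ on $E_{L(A)}$. The resulting probability function $P$ has labelling $L$, so it satisfies all atomic conditions. For each triple occurring in a constraint,
$$P(A_1\wedge A_2\wedge A_3)=\sum_{j:\ \ell^j=L(\mathbf A)}2^{-j}/20.$$
Start holds because of $j=0$. Halt holds because its sum is empty. Step holds because $L(\mathbf A)=\ell^j$ implies $L(\mathbf B)=\ell^{j+1}$, by determinism. So every input with a local model is satisfiable, and the test decides both problems. ∎

## 9 Related Work

The closest work in argumentation is [22]. Its tractability theorems for linear atomic constraints, with rational coefficients, correspond to $\Gamma=\emptyset$ in Theorem 7.3. Hardness is known for probabilistic satisfiability with two-literal clauses [10], for membership in correlation polytopes [21], and for optimal bounds on union probabilities [16]. These results concern particular problems in which the probabilities are part of the input. Structural restrictions such as bounded treewidth are a different source of tractability [9].

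Linear programming duality connects problems over joint distributions with weighted optimization over worlds [1, 10]. In particular, upper bounds on expectations of submodular functions can be handled in polynomial time [19], which covers conditional supports on their own. The weighted optimization problems have been classified in the theory of valued constraints [6, 17, 25]. Transferring hardness from them requires freedom to choose numbers in the input, which a fixed language need not provide. We are not aware of an earlier dichotomy for arbitrary finite sets of linear probability schemes.

Our test adapts the combination of linear programming and affine relaxation due to Brakensiek, Guruswami, Wrochna and Živný [4], whose algorithm already solves all of Schaefer's tractable cases. Their analysis assumes suitable symmetric polymorphisms. Here, the structure needed for correctness has to be derived from the absence of a hardness gadget.

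Transformations are analogous to fractional polymorphisms [25] and to canonical functions for infinite-domain constraints [3]. The minimal idempotent plays the role of a core [2]. The knowledge bases $\mathcal K_N$ are versions of the indicator construction [15], and Lemma 5.2 is a dictatorship test in the spirit of [12]. The hidden variable in Proposition 6.4 comes from de Finetti's theory of exchangeability [5].

## 10 Discussion and Future Work

For finite sets of non-strict rational linear schemes, one algorithm decides every fragment that is not NP-complete. The proof also describes the models that these fragments need. The product functions used in [22] give way to mixtures whose components combine constants, independent coins shared by equal or complementary arguments, and a uniform distribution on an affine space.

The mixing distribution is obtained by compactness. The test therefore decides satisfiability without producing a model, and we do not know whether a model can always be constructed in polynomial time in the tractable case. Strict inequalities, disjunctions of constraints and arguments with more than two states are outside our theorems. Our proofs use closedness, convexity and the Boolean domain, so each of these extensions would need new ideas.
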